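# Online Stochastic Optimization with Inaccurate Priors: The Price of Infrequent Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online stochastic optimization with multiple budgets over $T$ periods. The non-stationary request distributions are known up to a total Wasserstein error $W$, and the decision rule can be revised only occasionally. Jiang, Li and Zhang (2020) obtain the optimal regret $\Theta(\sqrt T+W)$ with an update in every period, and $O(\sqrt{KT}+W)$ with an update every $K$ periods. We determine how far the second result can be improved. (i) With an update every $K$ periods, the minimax regret is $\Theta(\sqrt T+W+\sqrt{KW})$. (ii) With $B\gtrsim\log T$ adaptively scheduled updates, it is $\Theta(\sqrt T+W\log(2+T/(BW)))$. (iii) If $W$ is unknown, then $\Theta(\sqrt T)$ updates are necessary and sufficient for $O(\sqrt T+W)$ regret, however they are scheduled. The lower bounds need only one resource. They are matched, without logarithmic gaps, by one smoothed re-solving algorithm that allows any number of resources and arbitrary priors.

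## 1. Introduction

In this paper, we ask how often a decision maker must revise a decision rule to stay robust to an inaccurate forecast. We work in the model of Jiang, Li and Zhang (2020), henceforth JLZ. Requests arrive over $T$ periods from independent, non-identical distributions. Each is answered immediately by an action that earns a reward and consumes $m$ budgets. The decision maker holds a prior estimate of each distribution, and the Wasserstein errors of these estimates sum to at most $W$.

JLZ show that a dual gradient method with an update in every period has the optimal regret $O(\sqrt T+W)$. They also give two results on less adaptive policies. Their batched algorithm B-IGD updates every $K$ periods and has regret $O(\sqrt{KT}+W)$ (their Corollary 2). A static policy with $O(\sqrt T)$ regret under the prior can incur linear regret once $W$ is of order $T^{3/4}$ (their Proposition 4). These results leave open whether an accurate policy must really pay for batching, and how many updates robustness requires.

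### 1.1. Main Results and Contributions

We resolve both questions up to factors that depend only on $m$ and on the reward-to-consumption bound $q$.

| Updates | $W$ | Result |
|---|---|---|
| every $K$ periods | known | minimax regret $\Theta(\sqrt T+W+\sqrt{KW})$ |
| $B\gtrsim\log T$ in expectation, adaptive schedule | known | minimax regret $\Theta(\sqrt T+W\log(2+\frac{T}{BW}))$ |
| $B$, any schedule | unknown | regret $O(R+\lambda W)$ for all $W$, with $\lambda\ge1$, is attainable iff $R\gtrsim\sqrt T$ and $B\lambda R\gtrsim T$ |

First, the batch length multiplies the forecast error and not the horizon. At $K=W=\sqrt T$, the regret improves from $T^{3/4}$ to $T^{1/2}$. No tuning of B-IGD achieves this.

Second, knowledge of $W$ is valuable. It is of no use when updates are free, as JLZ observe. With $W$ known, $O(\log T)$ updates come within a logarithm of the optimal regret. With $W$ unknown, the best uniform ratio to $\sqrt T+W$ is $\Theta(1+T^{1/4}/\sqrt B)$.

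Third, the logarithm in the second row is real. For known $W\ge\sqrt T$, removing it takes $\Theta(T/W)$ updates.

Finally, the breakdown point of static policies is $W\asymp\sqrt T$, rather than $T^{3/4}$.

### 1.2. Other Related Literature

Infrequent re-solving is well studied for stationary arrivals. For finitely many request types, $O(\log\log T)$ re-solves give constant regret when the distribution is known (Bumpensanti and Wang 2020). The same holds when it is unknown, with first-order updates between re-solves (Li, Wang and Zhang 2024). Xu, Glynn and Ye (2024) study batched online linear programming with i.i.d. requests and delayed decisions.

Work on non-stationary or misspecified inputs includes Balseiro, Lu and Mirrokni (2020), Balseiro et al. (2023), and Yang, Kumar and Kroer (2026). These algorithms may revise their rule in every period. Cheung et al. (2020) study a static policy. To our knowledge, the two results of JLZ quoted above are the best available for limited updates under a Wasserstein error.

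Our algorithm builds on JLZ's idea of deriving per-period consumption targets from the prior. It smooths prices with a Gibbs distribution, whose stability is familiar from McSherry and Talwar (2007). That the cost of such smoothing is dimension times temperature is familiar from Kalai and Vempala (2006). Our potential uses the exchange argument behind barycentric spanners (Awerbuch and Kleinberg 2008). Determinants have been used to count policy changes by Abbasi-Yadkori, Pál and Szepesvári (2011), at a logarithmic cost that our potential avoids.

## 2. Problem Formulation

### 2.1. Model and Assumptions

In period $t$, a request $\theta_t\sim\mathcal P_t$ is observed, and an action $x_t$ is chosen from a compact convex set $\mathcal X$. The action earns $f(x_t;\theta_t)$ and consumes $g(x_t;\theta_t)\in\mathbb R^m$. Total consumption may not exceed $c\in\mathbb R^m_+$. We take $T\ge2$ and use the assumptions of JLZ, making their normalization $f(0;\theta)=0$ explicit.

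**Assumption 1.**

- (a) $|f|\le1$ and $g\in[0,1]^m$. Also $0\in\mathcal X$, $f(0;\theta)=0$ and $g(0;\theta)=0$.
- (b) For some $q\ge1$, $f(x;\theta)\le q\,g_i(x;\theta)$ whenever $g_i(x;\theta)>0$.
- (c) In $x$, the function $f$ is continuous and concave, and each $g_i$ is continuous and convex.
- (d) The requests are independent.

Let $\mathcal W$ be the Wasserstein distance for the metric $\rho(\theta,\theta')=\sup_x\|(f,g)(x;\theta)-(f,g)(x;\theta')\|_\infty$. For a prior $\hat{\mathcal P}=(\hat{\mathcal P}_1,\dots,\hat{\mathcal P}_T)$, put
$$\mathcal W_T(\mathcal P,\hat{\mathcal P})=\sum_t\mathcal W(\mathcal P_t,\hat{\mathcal P}_t),\qquad \Xi(W)=\{\mathcal P:\mathcal W_T(\mathcal P,\hat{\mathcal P})\le W\},$$
where $0\le W\le T$. An *instance* consists of $(\mathcal X,f,g,c,\hat{\mathcal P})$ and is known to the policy.

### 2.2. Batched Policies and Performance Measure

**Definition 1.** A *batched policy* divides the horizon into consecutive batches. At the start of a batch, it uses a private random seed and the past requests to choose the end of the batch and a rule $\chi_t$ for each period in it. In period $t$ it takes the action $\chi_t(\theta_t)$ if the remaining budgets permit, and $0$ otherwise. The policy is *$K$-periodic*, for $1\le K\le T$, if all batches have length $K$, except that the last may be shorter.

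B-IGD is $K$-periodic. The static policies of JLZ are the $T$-periodic ones.

Let $\mathrm{Reg}(\pi,\mathcal P)$ be the expected difference between the hindsight optimum and the reward of $\pi$. For fixed $m$ and $q$, define
$$\mathrm{Reg}^{\rm per}(T,K,W)=\sup_{\text{instances}}\ \inf_{\pi\ K\text{-periodic}}\ \sup_{\mathcal P\in\Xi(W)}\mathrm{Reg}(\pi,\mathcal P).$$
Define $\mathrm{Reg}^{\rm ada}(T,B,W)$ in the same way, over policies that use at most $B$ batches in expectation under every $\mathcal P\in\Xi(W)$.

Constants in the lower bounds are absolute. Constants in the upper bounds are polynomial in $m$ and $q$. The norm $\|\cdot\|$ is Euclidean.

## 3. Lower Bounds under Infrequent Updates

All instances in this section have one resource and $q=1$. A request is a reward $r\in[0,1]$, with $f=rx$, $g=x$ and $x\in[0,1]$. Thus $\rho(r,r')=|r-r'|$. Further resources can be added with zero consumption.

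### 3.1. Periodic Updates

We first note that JLZ's analysis of their own algorithm is tight.

**Proposition 1.** *Let $K$ be even and let $2K$ divide $T$. For every step size, B-IGD has regret at least $\sqrt{KT}/8$ on some deterministic instance with an exact prior.*

The obstruction that applies to all periodic policies is smaller.

**Theorem 1.** $\mathrm{Reg}^{\rm per}(T,K,W)=\Omega(\sqrt T+W+\sqrt{KW})$.

The new term comes from a single batch. A rule that separates two nearby rewards lets a small forecast error cause a large consumption error. A rule that does not separate them loses reward under the prior.

### 3.2. Adaptively Scheduled Updates

The instance behind Theorem 1 can be handled by moving the updates. The next construction cannot. It has several phases, in each of which slightly better requests are rare. A good policy must stay ready to accept them, so a short burst of them drains its budget before the next update.

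**Lemma 1.** *Let $N,M,B$ be positive integers and $W>0$. Suppose $M\ge\max\{2^{20},64W\}$ and $N2^{N+2}BM\le T$. There is an instance on which every batched policy with at most $B$ batches in expectation under $\hat{\mathcal P}$ satisfies*
$$\mathrm{Reg}(\pi,\hat{\mathcal P})>2^{-12}NW\qquad\text{or}\qquad \sup_{\mathcal P\in\Xi(W)}\mathrm{Reg}(\pi,\mathcal P)\ge M/64 .$$

Using many phases gives the bound for known $W$. Using one phase gives the bound for unknown $W$.

**Theorem 2.** *For every integer $B\ge1$,*
$$\mathrm{Reg}^{\rm ada}(T,B,W)=\Omega\Big(\sqrt T+W\log\big(2+\tfrac T{BW}\big)\Big).$$

**Theorem 3.** *Let $R,\lambda\ge1$. Suppose every instance admits a policy with at most $B$ batches in expectation under $\hat{\mathcal P}$ such that*
$$\mathrm{Reg}(\pi,\mathcal P)\le R+\lambda\mathcal W_T(\mathcal P,\hat{\mathcal P})\quad\text{for all }\mathcal P.$$
*Then $B\lambda R\ge2^{-24}T$.*

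## 4. Smoothed Re-solving and Matching Upper Bounds

### 4.1. Dual Problem and Consumption Plan

Let $D=[0,q]^m$ and $h(p;\theta)=\max_x\{f(x;\theta)-p^\top g(x;\theta)\}$. We will average over prices outside $D$, so we extend the action by a *booked consumption* $y$. For $p\in\mathbb R^m$, define
$$r(x,y;\theta)=f(x;\theta)-q\|(g(x;\theta)-y)^+\|_1,$$
$$\bar h(p;\theta)=\max_{x\in\mathcal X,\ y\in[-1,2]^m}\{r(x,y;\theta)-p^\top y\}.$$
Let $(x(p,\theta),y(p,\theta))$ be a measurable maximizer. Its first component is the usual bid-price action at the projection of $p$ onto $D$. Put
$$H_\tau(p)=\mathbb E_{\mathcal P_\tau}\bar h(p;\theta),\qquad \hat H_\tau(p)=\mathbb E_{\hat{\mathcal P}_\tau}\bar h(p;\theta),\qquad \omega_\tau=(1+mq)\,\mathcal W(\mathcal P_\tau,\hat{\mathcal P}_\tau).$$

After period $t$, the regularized dual problem with booked budget $b\in\mathbb R^m$ is
$$\Phi_t(p;b)=b^\top p+\sum_{\tau>t}\hat H_\tau(p)+\tfrac{\sqrt T}2\|p\|^2,\qquad V_t(b)=\min_{p\in D}\Phi_t(p;b).$$
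Let $\bar p$ be its minimizer.

**Lemma 2.** *We have $\sup_{p\in\mathbb R^m}|H_\tau(p)-\hat H_\tau(p)|\le\omega_\tau$. Moreover, there are targets $\gamma_\tau\in[0,1]^m$, $\tau>t$, such that the convex functions*
$$L_\tau(u)=\hat H_\tau(\bar p+u)-\hat H_\tau(\bar p)+\gamma_\tau^\top u$$
*have the following properties.*

- *(a) $L_\tau\ge0$ on $\mathbb R^m$, and $L_\tau$ grows linearly at infinity.*
- *(b) $L_\tau\le mq$ on $D-\bar p$.*
- *(c) $\Phi_t(\bar p+u;b)-V_t(b)-\sum_{\tau>t}L_\tau(u)$ is convex and nonnegative on $D-\bar p$.*

### 4.2. Main Algorithm

The algorithm has three parameters: a maximal batch length $K$, a scale $\lambda\ge\lambda_0:=48m^2(m+1)$, and a cap $U\in[\lambda mq,\infty]$. Let $\bar K=2\sqrt mK$.

For a candidate batch $(t,t']$, let $L$ and $\gamma$ be the sums of $L_\tau$ and $\gamma_\tau$ over the batch. Define
$$\varphi(u)=\Phi_t(\bar p+u;b)-V_t(b)-L(u),\qquad \kappa(a)=\max_{u\in D-\bar p}\{|a^\top u|-L(u)\}.$$
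By Lemma 2, $\varphi$ is convex and nonnegative on $D-\bar p$, with $\varphi(0)=0$. The *sensitivity* of the batch is
$$S(t')=\max\Big\{a^\top u:\ \|a\|\le\bar K,\ u\in D-\bar p,\ \lambda\kappa(a)\le a^\top u,\ \varphi(u)\le U,\ \|a\|\varphi(u)\le\bar Ka^\top u\Big\}.\tag{1}$$
The feasible set is compact and contains $(0,0)$.

Here $\kappa(a)$ measures the cost of shifting the batch's consumption by $\pm a$. The last two constraints describe the price moves that such a shift can cause later. So $S$ is large when a shift is cheap to produce now and expensive to absorb afterwards.

**Algorithm 1 (Smoothed Re-solving).** Start with $t=0$ and $b=c$. While $t<T$:

1. Compute $\bar p$ and the targets $\gamma_\tau$.
2. Let $t'$ be the largest integer in $(t,\min\{t+K,T\}]$ with $S(t')\le U$. If $t'=\min\{t+K,T\}$, call the batch *full* and set $s=\max\{S(t')/\lambda,1/T\}$. Otherwise call it *cut* and set $s=U/\lambda$.
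3. Let $\mu$ be the distribution on $\mathbb R^m$ with density proportional to $\exp(-mL(u)/s)$. Throughout the batch, use the rule $\chi(\theta)=\mathbb E_{u\sim\mu}\,x(\bar p+u,\theta)$.
4. At the end of the batch, subtract $y_\tau=\mathbb E_{u\sim\mu}\,y(\bar p+u,\theta_\tau)$ from $b$ for each period $\tau$ of the batch. Set $t=t'$.

Step 2 is well defined. For a one-period batch, every feasible pair has $a^\top u\le\kappa(a)+L(u)\le a^\top u/\lambda+mq$, so $S(t+1)\le2mq\le U$. When $U=\infty$, the policy is $K$-periodic. Each batch uses a single deterministic rule.

### 4.3. Regret Analysis

**Theorem 4.** *Under Assumption 1, Algorithm 1 has the following guarantees.*

*(a) If $U=\infty$, then for every $\mathcal P$,*
$$\mathrm{Reg}(\pi,\mathcal P)=O\big(\sqrt T+K/\lambda+\lambda\mathcal W_T(\mathcal P,\hat{\mathcal P})\big).$$

*(b) If $\lambda=\lambda_0$ and $2m\lambda_0(1+mq)W<U<\infty$, then for every $\mathcal P\in\Xi(W)$,*
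$$\mathrm{Reg}(\pi,\mathcal P)=O\big(\sqrt T+U\log(2+K/U)\big).$$
*The expected number of batches is at most $\lceil T/K\rceil+O(\log(2+K/U)+\sqrt T/U)$.*

Tuning the parameters matches all three lower bounds.

**Corollary 1.** *There is a constant $C=C(m,q)$ for which the following hold.*

- *(i) $\mathrm{Reg}^{\rm per}(T,K,W)=\Theta(\sqrt T+W+\sqrt{KW})$.*
- *(ii) If $B\ge C\log T$, then $\mathrm{Reg}^{\rm ada}(T,B,W)=\Theta\big(\sqrt T+W\log(2+T/(BW))\big)$.*
- *(iii) For every $B$ and $\lambda\ge1$, some periodic policy with at most $B$ batches has regret $O\big(\sqrt T+T/(B\lambda)+\lambda\mathcal W_T(\mathcal P,\hat{\mathcal P})\big)$ for all $\mathcal P$.*

The proof of Theorem 4 has two parts. The first shows that smoothing costs $s$ in a batch and makes the batch robust. The second shows that these costs have a small sum.

Fix a batch and condition on its past. Let $\omega$, $H$ and $\hat H$ be the sums of $\omega_\tau$, $H_\tau$ and $\hat H_\tau$ over the batch. Define the booked reward
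$$r_\tau=\mathbb E_{u\sim\mu}\,r\big(x(\bar p+u,\theta_\tau),y(\bar p+u,\theta_\tau);\theta_\tau\big).$$
Let $(\tilde r,\tilde y)$ be the sum of $(r_\tau,y_\tau)$ over the batch, and let $(\bar r,\bar y)$ be its conditional mean under $\mathcal P$. Put
$$\Delta=\bar y-\gamma,\qquad \Lambda(p)=\hat H(p)+p^\top\bar y-\bar r .$$
In both cases of Theorem 4 we have $2m\lambda\omega<U$, and we assume this from now on.

**Lemma 3.**

- *(a) $\Lambda\ge-\omega$ on $D$, and $\Lambda(\bar p)\le s+(2m+1)\omega$.*
- *(b) $\|\Delta\|\le\bar K$, and $\Delta=(2m\omega/s)a_0$ for some $a_0$ with $\|a_0\|\le\bar K$ and $\kappa(a_0)\le s$.*
- *(c) $|\Delta^\top u|\le\max\{\varphi(u),2m\lambda\omega\}$ for all $u\in D-\bar p$.*

For the second part we introduce a potential. Let $A=6(m+1)\bar K$ and $\bar U=3(m+1)U$. Define $\psi(z)=z$ for $0\le z\le\bar U$, and $\psi(z)=\bar U(1+\ln(z/\bar U))$ for $z>\bar U$. For a continuous $\Phi:D\to\mathbb R$ and $1\le i\le m$, put
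$$J_i(\Phi)=\min_{p_j,p_j'\in D}\Big\{\tfrac12\sum_{j=1}^i[\Phi(p_j)+\Phi(p_j')]-i\,\psi\big(A\,\mathrm{vol}(p_1'-p_1,\dots,p_i'-p_i)^{1/i}\big)\Big\},$$
$$J(\Phi)=\frac2{m(m+1)}\sum_{i=1}^mJ_i(\Phi).$$
Here vol is the $i$-dimensional volume of the parallelepiped spanned by the vectors.

The functional $J$ is monotone. It is concave, being a sum of minima of affine functionals. Adding a constant to $\Phi$ adds the same constant to $J$. Taking all points at a minimizer of $\Phi$, and using Hadamard's inequality, gives
$$0\le\min_D\Phi-J(\Phi)\le\Gamma:=\psi(Aq\sqrt m).\tag{2}$$

The key property is that $J$ detects a penalty in any direction in which $\Phi$ is flat. Let $\eta=4/\lambda_0$.

**Lemma 4.** *Let $\Psi$ be continuous and convex on $D$. Let $p,p'\in D$, $a\ne0$, and $\Phi=\Psi+\frac12|a^\top(\cdot-p)|$. Suppose $w>0$ satisfies*
$$\tfrac12[\Phi(p)+\Phi(p')]\le\min_D\Phi+w,\qquad (m+1)w\le\bar U,\qquad 2(m+1)w\|a\|\le A\,a^\top(p'-p).$$
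*Then $J(\Phi)\ge J(\Psi)+\eta\,a^\top(p'-p)$.*

**Lemma 5.** *In every batch, conditionally on its past,*
$$V_t(b)-\mathbb E[\tilde r+V_{t'}(b-\tilde y)]\le s+5m\lambda\omega+2m(t'-t)/\sqrt T,\tag{3}$$
$$J(\Phi_t(\cdot;b))-\mathbb E[\tilde r+J(\Phi_{t'}(\cdot;b-\tilde y))]\ge\tfrac{\eta\lambda}2(s-1/T)-3m\lambda\omega.\tag{4}$$

Up to the error terms, the value $V$ loses at most $s$ in a batch, while $J$ loses at least $\eta\lambda s/2\ge2s$. By (2), the two stay within $\Gamma$ of each other. This bounds the total smoothing cost.

## 5. Extensions and Discussions

### 5.1. Static Policies

At $K=T$, Corollary 1 shows that the minimax regret of static policies with known $W$ is $\Theta(\sqrt{T(1+W)})$.

Now fix $C_1>0$ and apply Lemma 1 with $N=B=1$ and $M=\lfloor T/8\rfloor$. For large $T$, this gives an instance on which every static policy with regret at most $C_1\sqrt T$ under the prior has regret $\Omega(T)$ at deviation $2^{12}C_1\sqrt T$.

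Conversely, Theorem 4(a) with $\lambda=\lambda_0\sqrt T$ gives a static policy with regret $O(\sqrt T(1+W))$ for all $W$. This is sublinear whenever $W=o(\sqrt T)$. So the threshold $T^{3/4}$ of JLZ improves to $T^{1/2}$, and no further.

### 5.2. Scope of the Results

Our results concern the number of updates, not computation. Problem (1) has only $2m$ variables but is not convex.

For known $W$ and adaptive schedules with $1<B=o(\log T)$, Theorem 2 holds but we do not claim that it is tight. We also do not treat the setting without a prior.

## Appendix A. Proofs of Section 3

### A1. Proof of Proposition 1

B-IGD starts at price $p=0$. Within a batch it proposes $\tilde x_t=1$ if $r_t>p$ and $\tilde x_t=0$ if $r_t<p$. It then replaces $p$ by $(p+\alpha\sum_t(\tilde x_t-\gamma_t))^+$, where $\alpha$ is the step size.

Let $c=T/2$, and let the rewards alternate between a low and a high value, starting low. Their midpoint is an optimal dual price. It gives $\gamma_t=0$ in low periods and $\gamma_t=1$ in high periods.

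Suppose $\alpha\ge2/\sqrt{KT}$. Put $d=\min\{1,\alpha K/2\}\ge\sqrt{K/T}$, and use rewards $d/4$ and $3d/4$. The price alternates between $0$ and $\alpha K/2$, so the batches alternately accept everything and reject everything. The regret is $Td/8\ge\sqrt{KT}/8$.

Otherwise, use rewards $1/2$ and $1$. The price in period $t$ is at most $\alpha(t-1)/2$, so the first $\lceil\sqrt{KT}/2\rceil$ requests are accepted. At least half of them are low, and each low acceptance costs $1/2$. ∎

### A2. Proof of Theorem 1

**The terms $\sqrt T$ and $W$.** These bounds are known and hold for all policies (Arlotto and Gurvich 2019; JLZ, Theorem 2). We recall short proofs. Let $n=\lfloor T/2\rfloor$ and $c=n$. The first $n$ rewards equal $1/2$, and any period after $2n$ has reward $0$.

Suppose the next $n$ rewards are uniform on $\{0,1\}$, with sum $G$. A policy that keeps $y$ units for them has regret at least $\frac12\mathbb E|y-G|$. This is $\Omega(\sqrt T)$, since $y$ is independent of $G$.

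Suppose instead that the prior predicts $1/2$ for these $n$ rewards, while in truth they all equal $1/2+\delta$ or all equal $1/2-\delta$, with $\delta=W/(2T)$. A policy that spends $z$ in expectation on the first $n$ requests has regret at least $\delta z$ in one case and $\delta(n-z)$ in the other. The larger is $\Omega(W)$.

**A loss identity.** For a feasible action sequence, let
$$Q=\tfrac12\Big(c-\sum_tx_t\Big)+\sum_t\big[(r_t-\tfrac12)^+(1-x_t)+(\tfrac12-r_t)^+x_t\big].\tag{5}$$
Every term is nonnegative. The sum $Q+\sum_tr_tx_t$ does not depend on the actions. Hence the regret equals $\mathbb E[Q-Q^*]$, where $Q^*$ is the hindsight minimum of $Q$.

**The term $\sqrt{KW}$.** Let $\ell=\min\{K,\lfloor T/2\rfloor\}\ge K/3$. If $W\ge\ell/2$, then $\sqrt{KW}=O(W)$ and we are done. The case $W=0$ is also covered. Otherwise let $\epsilon=\sqrt{W/(2\ell)}<1/2$.

Under the prior, each of the first $\ell$ rewards is *good* ($1/2+\epsilon$) or *bad* ($1/2-\epsilon$) with equal probability. All later rewards equal $1$. Let $c=T-\ell/2$. Since $c\ge\ell$, none of the first $\ell$ proposals is blocked.

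Let $\mathcal P^\pm$ change the probability of a good reward to $1/2\pm\epsilon$. Each has deviation $2\epsilon^2\ell=W$. The first $\ell$ rules depend only on the seed. Put
$$\alpha=\sum_{t\le\ell}\mathbb E[\chi_t(\text{good})-\chi_t(\text{bad})].$$
Under $\hat{\mathcal P}$, (5) gives $\mathbb EQ\ge\epsilon(\ell-\alpha)/2$.

Let $Z=\sum_{t\le\ell}x_t$. The unused budget minus the rejected mass of reward-$1$ requests equals $\ell/2-Z$. Therefore $Q\ge\frac12|Z-\ell/2|$. The means of $Z$ under $\mathcal P^+$ and $\mathcal P^-$ differ by $2\epsilon\alpha$, so $\mathbb EQ\ge\epsilon\alpha/2$ under one of them. Thus $\mathbb EQ\ge\epsilon\ell/4$ under one of the three distributions.

In hindsight, one can spend $\ell/2$ on the first $\ell$ requests, preferring good ones, and accept all the rest. If $G$ requests are good, this shows $Q^*\le\epsilon|G-\ell/2|$. So $\mathbb EQ^*\le W/2+\sqrt T/4$ under all three distributions, and
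$$\mathrm{Reg}^{\rm per}\ge\tfrac14\sqrt{KW/6}-W/2-\sqrt T/4 .$$
Adding a sufficiently large multiple of the bound $\mathrm{Reg}^{\rm per}=\Omega(\sqrt T+W)$ proves the theorem. ∎

### A3. Proof of Lemma 1

**The instance.** For $j=1,\dots,N$, put
$$M_j=2^{N-j}M,\qquad \epsilon_j=\frac W{2M_j},\qquad n_j=\frac{M_j}{64},\qquad \ell=4BM_1 .$$
The horizon begins with $N$ phases of length $\ell$. Under the prior, a reward in phase $j$ is good ($1/2+\epsilon_j$) with probability $n_j/\ell$, and bad ($1/2-\epsilon_j$) otherwise. The remaining $n=T-N\ell\ge T/2$ rewards equal $1$. The budget is $c=n+\sum_jn_j$.

Let $G_j$ be the number of good requests in phase $j$. Spending $n_j$ in each phase, preferring good requests, gives $Q^*\le\sum_j\epsilon_j|G_j-n_j|$. Under the prior, therefore,
$$\mathbb EQ^*\le\sum_j\epsilon_j\sqrt{n_j}\le\frac W{4\sqrt M}\le2^{-12}W.\tag{6}$$
Suppose $\mathrm{Reg}(\pi,\hat{\mathcal P})\le2^{-12}NW$. Then $\mathbb EQ\le2^{-11}NW$ under the prior.

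**Choosing a phase.** Let $X_j$ be the rejected mass of good requests in phase $j$, and $Y_j$ the accepted mass of bad ones. Let $Y_0$ be the budget left at the end, and put $Z_j=Y_0+\sum_{i\ge j}Y_i$.

Since $\sum_{j\le i}\epsilon_j\le2\epsilon_i\le1$, (5) implies $\sum_j\epsilon_j(X_j+Z_j)\le2Q$. Hence some phase $j$ satisfies
$$\mathbb E[X_j+Z_j]\le2^{-10}W/\epsilon_j=n_j/8 .$$

**Choosing a window.** Split phase $j$ into windows of length $M_j$. There are at least $4B$ of them. Choose one, $I$, uniformly at random, and let $z_t=\chi_t(1/2+\epsilon_j)$. Under the prior, each of the following statements fails with probability at most $1/4$.

1. *The window lies in a single batch.* Each batch end splits at most one window, and there are at most $B$ batches in expectation.

2. *The budget at the start of $I$ is at most $n+M_j/4$.* This budget is at most $n+Z_j+\sum_{i\ge j}G_i$. The last two terms have total mean at most $3n_j$, while $M_j/4=16n_j$. Apply Markov's inequality.

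3. *$\sum_{t\in I}z_t\ge M_j/2$.* The variable $z_t$ is independent of $r_t$, so $\mathbb EX_j\ge(n_j/\ell)\sum_t\mathbb E(1-z_t)$, with the sum over the phase. The average of $\mathbb E(1-z_t)$ is therefore at most $1/8$. Apply Markov's inequality.

Fix a window $I$ for which the event $E$ that all three statements hold has probability at least $1/4$. The event $E$ is determined by the seed and the requests before $I$. This is because the end and the rules of the batch containing the first period of $I$ are chosen from that information.

**The true distribution.** Let $\mathcal P$ make every request in $I$ good, and agree with the prior elsewhere. Its deviation is at most $2\epsilon_jM_j=W$, and $E$ keeps its probability.

On $E$, if no proposal in $I$ is blocked, at most $n-M_j/4$ units remain after $I$. If a proposal is blocked, fewer than $1\le n-M_j/4$ units remain. In both cases, reward-$1$ requests of total mass at least $M_j/4$ are rejected. Hence $Q\ge M_j/8$ on $E$, and $\mathbb EQ\ge M/32$.

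The change raises $G_j$ by at most $M_j$. By (6), $\mathbb EQ^*\le2^{-12}W+\epsilon_jM_j\le W\le M/64$. The regret is thus at least $M/64$. ∎

### A4. Proofs of Theorems 2 and 3

For Theorem 2, let $x=T/(BW)$. If $W\le1$ or $x\le2^{64}$, the bound $\Omega(\sqrt T+W)$ from A2 suffices. Otherwise take $N=\lfloor\frac14\log_2x\rfloor\ge16$ and $M=\lceil2^{20}NW\rceil$. Then
$$N2^{N+2}BM\le N^22^{N+23}BW\le2^{4N}BW\le T.$$
Both alternatives of Lemma 1 give regret at least $2^{-12}NW=\Omega(W\log(2+x))$. Combining this with the bound $\Omega(\sqrt T)$ proves Theorem 2.

For Theorem 3, take $N=1$, $W=2^{12}R$ and $M=\lfloor T/(8B)\rfloor$. If $M\ge\max\{2^{20},2^{18}R\}$, then Lemma 1 applies and its first alternative fails. So $M/64\le R+2^{12}\lambda R$. In every case $M\le2^{20}\lambda R$, and hence $T\le8B(M+1)\le2^{24}B\lambda R$. ∎

## Appendix B. Proofs of Section 4

### B1. Proof of Lemma 2

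Changing $\theta$ to $\theta'$ changes $r(x,y;\theta)$ by at most $(1+mq)\rho(\theta,\theta')$. The same then holds for $\bar h$. Integrating over couplings proves the first claim.

Taking $y=g(x;\theta)$ shows that $\bar h\ge h$. Equality holds on $D$, since there $p^\top(g-y)\le q\|(g-y)^+\|_1$.

The function $\mathbb E_{\hat{\mathcal P}_\tau}h(\cdot;\theta)$ is finite and convex on $\mathbb R^m$, with subgradients in $[-1,0]^m$. By the optimality condition for $\bar p$, we can choose subgradients $-\gamma_\tau$ at $\bar p$ such that
$$\Big(b-\sum_{\tau>t}\gamma_\tau+\sqrt T\bar p\Big)^\top u\ge0\qquad\text{for all }u\in D-\bar p.$$
The function in (c) equals this linear form plus $\sqrt T\|u\|^2/2$, which proves (c).

Since $\bar h\ge h$ with equality at $\bar p$, we get $L_\tau\ge0$. The bound on the subgradients gives $L_\tau(u)\le\|u\|_1\le mq$ on $D-\bar p$.

Finally, $\max_{y\in[-1,2]^m}(\gamma_\tau-y)^\top p\ge\|p\|_1$. Taking $x=0$ in $\bar h$ therefore shows that $L_\tau(u)-\|\bar p+u\|_1$ is bounded below. ∎

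### B2. Proof of Lemma 3

Let $\delta(u)=H(\bar p+u)-\hat H(\bar p+u)$. This function is Lipschitz, and $|\delta|\le\omega$. The vector $-y(p,\theta)$ is a subgradient of $\bar h(\cdot;\theta)$ at $p$, and $H$ is differentiable almost everywhere. With expectations over $u\sim\mu$, we therefore have
$$\bar y=-\mathbb E\nabla H(\bar p+u),\qquad \bar r-\bar p^\top\bar y=\mathbb E[H(\bar p+u)-u^\top\nabla H(\bar p+u)].$$
Substituting $H(\bar p+u)=\hat H(\bar p)-\gamma^\top u+L(u)+\delta(u)$ gives
$$\Delta=-\mathbb E[\nabla L+\nabla\delta],\qquad \Lambda(\bar p)=\mathbb E[u^\top\nabla L-L]+\mathbb E[u^\top\nabla\delta-\delta].\tag{7}$$

The density of $\mu$ decays exponentially by Lemma 2(a). Integration by parts thus gives $\mathbb E\,\partial_i\zeta=\frac ms\mathbb E[\zeta\,\partial_iL]$ for $\zeta\in\{1,u_i,\delta,u_i\delta\}$. Consequently,
$$\mathbb E\nabla L=0,\qquad \mathbb E[u^\top\nabla L]=s,\qquad \mathbb E\nabla\delta=\tfrac ms\mathbb E[\delta\nabla L],$$
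$$\mathbb E[m\delta+u^\top\nabla\delta]=\tfrac ms\mathbb E[\delta\,u^\top\nabla L].$$
By convexity, $u^\top\nabla L\ge L\ge0$.

**(a)** The first expectation in the formula for $\Lambda(\bar p)$ is at most $s$. The second equals $\frac ms\mathbb E[\delta\,u^\top\nabla L]-(m+1)\mathbb E\delta$, which is at most $(2m+1)\omega$. Also, the definition of $\bar h$ gives $\bar r-p^\top\bar y\le H(p)\le\hat H(p)+\omega$ for all $p$. Hence $\Lambda\ge-\omega$.

**(b)** Each period contributes a vector in $[-2,2]^m$ to both $\Delta$ and $\nabla L$, so both have norm at most $\bar K$. Put $\xi=-\delta/(2\omega)\in[-\frac12,\frac12]$, with $\xi=0$ if $\omega=0$. Let $a_0=\mathbb E[\xi\nabla L]$. Then $\|a_0\|\le\bar K$, and (7) gives $\Delta=(2m\omega/s)a_0$.

For any $v$, convexity gives $v^\top\nabla L(u)\le L(v)+u^\top\nabla L(u)$, and the right side is nonnegative. Using $\mathbb E\nabla L=0$,
$$\pm a_0^\top v=\mathbb E[(\tfrac12\pm\xi)\,v^\top\nabla L]\le L(v)+s.$$
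Thus $\kappa(a_0)\le s$.

**(c)** Suppose $|\Delta^\top u|>\max\{\varphi(u),2m\lambda\omega\}$. Then $\omega>0$ by (b). Since $\varphi$ is convex with $\varphi(0)=0$, and $2m\lambda\omega<U$, we may shrink $u$ toward $0$ so that
$$\varphi(u)\le|\Delta^\top u|\le U,\qquad |\Delta^\top u|>2m\lambda\omega.$$
Choose $a=\pm a_0$ with $a^\top u>0$. Then $a^\top u>\lambda s\ge\lambda\kappa(a)$. Moreover,
$$\|a\|\varphi(u)\le\|a\|\,|\Delta^\top u|=\|\Delta\|\,a^\top u\le\bar Ka^\top u.$$
So $(a,u)$ is feasible in (1) with value above $\lambda s$. This contradicts $\lambda s\ge S(t')$, which Step 2 ensures. ∎

### B3. Proof of Lemma 4

Subtract a constant from both functions so that $\min\Phi=\Phi(p^\circ)=0$. Let $u=p'-p$, and fix a minimizer for each $J_i(\Phi)$.

We claim that one of these minimizers contains a pair with
$$|a^\top(p_j'-p_j)|\ge a^\top u/(6m).\tag{8}$$
Given the claim, evaluating $J_i(\Psi)$ at that minimizer yields $J_i(\Phi)\ge J_i(\Psi)+a^\top u/(24m)$. For every other index, $J_k(\Phi)\ge J_k(\Psi)$ by monotonicity. The lemma follows, because $\eta=\frac1{24m}\cdot\frac2{m(m+1)}$.

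Suppose (8) fails for every pair. We show by induction that $J_i(\Phi)\le-mw$ for all $i$, and reach a contradiction at $i=m$.

**Base case.** We have $A\|u\|\ge(m+1)w$. So the pair $(p,p')$ gives $J_1(\Phi)\le w-\psi((m+1)w)=-mw$.

**The vector $u$ is far from the span.** Assume $J_i(\Phi)\le-mw$. For its minimizer, write
$$v_j=p_j'-p_j,\qquad z=A\,\mathrm{vol}(v_1,\dots,v_i)^{1/i},\qquad F=\tfrac12\sum_j[\Phi(p_j)+\Phi(p_j')]\ge0.$$
From $F-i\psi(z)\le-mw$ we obtain $z\ge w$ and $F\le iz$. In particular, the $v_j$ are linearly independent. Write $u=\sum_j\beta_jv_j+u_\perp$, with $u_\perp$ orthogonal to their span.

Replace the $j$th pair by $(p,p')$. This raises $F$ by at most $w$. It changes $z$ to some $z_j\ge|\beta_j|^{1/i}z$, because orthogonal projection does not increase volume. Minimality gives $i\psi(z_j)\le i\psi(z)+w$.

For $\zeta\ge w$ we have $\zeta\psi'(\zeta)=\min\{\zeta,\bar U\}\ge w$. It follows that $i\ln(z_j/z)\le1$, and so $|\beta_j|\le e$. Since (8) fails,
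$$a^\top u_\perp\ge(1-e/6)\,a^\top u\ge a^\top u/2.$$
Therefore $A\|u_\perp\|\ge(m+1)w$. For $i=m$ this is impossible, since then $u_\perp=0$.

**Induction step.** Let $i<m$ and $\alpha=\min\{1,(m+1)w/z\}$. Contract all $2i$ points toward $p^\circ$ by the factor $\alpha$, and append the pair $(p,p')$. By convexity, the new value of $F$ is at most $\alpha F+w$. The new value of $z$ is
$$\big((\alpha z)^iA\|u_\perp\|\big)^{1/(i+1)}\ge\alpha z.$$
If $\alpha=1$, this gives $J_{i+1}(\Phi)\le J_i(\Phi)+w-\psi(z)\le-mw$. If $\alpha<1$, then $\alpha z=(m+1)w\le\bar U$, and
$$J_{i+1}(\Phi)\le i(m+1)w+w-(i+1)(m+1)w=-mw.$$
This completes the induction and proves the claim. ∎

### B4. Proof of Lemma 5

Let
$$\Psi(p)=\bar r+\Phi_{t'}(p;b-\bar y)=\Phi_t(p;b)-\Lambda(p).$$
Since $\Lambda(\bar p+u)=\Lambda(\bar p)+L(u)+\Delta^\top u$, we have
$$\Psi(\bar p+u)=\Psi(\bar p)+\varphi(u)-\Delta^\top u,\qquad \Psi(\bar p)=V_t(b)-\Lambda(\bar p).\tag{9}$$
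Lemma 3(c) then gives
$$\min_D\Psi\ge\Psi(\bar p)-2m\lambda\omega.\tag{10}$$

**Proof of (3).** The function $\Phi_{t'}$ is $\sqrt T$-strongly convex in $p$. So $V_{t'}$ is concave with a $(1/\sqrt T)$-Lipschitz gradient. The vectors $y_\tau\in[-1,2]^m$ are conditionally independent, so $\mathbb E\|\tilde y-\bar y\|^2\le9m(t'-t)/4$. Hence
$$\mathbb E[\tilde r+V_{t'}(b-\tilde y)]\ge\min_D\Psi-2m(t'-t)/\sqrt T.$$
Combining this with (9), (10) and Lemma 3(a) proves (3).

**Proof of (4).** By concavity of $J$,
$$\mathbb E[\tilde r+J(\Phi_{t'}(\cdot;b-\tilde y))]\le J(\Psi).$$
By Lemma 3(a), $J(\Phi_t(\cdot;b))\ge J(\Psi)-\omega$. As $\eta\le1$, this proves (4) if $s\le1/T$ or $s\le4m\omega$.

Assume now that $s>\max\{1/T,4m\omega\}$. We first find a pair $(a,u)$ with $0<\|a\|\le\bar K$ and $u\in D-\bar p$ such that
$$a^\top u=\lambda s,\qquad \kappa(a)\le2s,\qquad \varphi(u)\le2w_0,\tag{11}$$
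where $w_0=\min\{U,\bar K\lambda s/\|a\|\}\ge\lambda s$.

In a full batch, $\lambda s=S(t')\le U$, and a maximizer of (1) satisfies (11).

In a cut batch, $S(t'+1)>U=\lambda s$. Take a maximizer for $t'+1$ and scale $a$ down until $a^\top u=U$. The pair stays feasible for $t'+1$, because $\kappa$ is convex with $\kappa(0)=0$. Removing period $t'+1$ from the batch raises $\kappa$ and $\varphi$ by at most $mq\le s$, by Lemma 2(b). Here $w_0=U$, so (11) holds.

Next, Lemma 3(b) and $s>4m\omega$ give $|\Delta^\top v|\le\frac12(L(v)+s)$ for $v\in D-\bar p$. By (11), $L(v)\ge|a^\top v|-2s$. Thus
$$\Lambda(\bar p+v)\ge-\omega+\tfrac12L(v)-\tfrac s2\ge\tfrac12|a^\top v|-2s.$$
In other words, $\Phi_t(\cdot;b)\ge\Phi-2s$, where $\Phi=\Psi+\frac12|a^\top(\cdot-\bar p)|$.

We now check the hypotheses of Lemma 4 with $p=\bar p$, $p'=\bar p+u$ and $w=3w_0$. Since $2m\lambda\omega\le w_0/2$, (10) gives $\min\Phi\ge\Psi(\bar p)-w_0/2$. Also $\Phi(\bar p)=\Psi(\bar p)$. By (9), (11) and Lemma 3(c),
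$$\Phi(\bar p+u)\le\Psi(\bar p)+2w_0+2w_0+w_0/2.$$
The first hypothesis follows, as $\frac94+\frac12\le3$. The other two follow from $w_0\le U$ and $w_0\|a\|\le\bar K\lambda s$.

Lemma 4 and $\eta\lambda\ge4$ now yield
$$J(\Phi_t(\cdot;b))\ge J(\Psi)+\eta\lambda s-2s\ge J(\Psi)+\eta\lambda s/2.$$
This proves (4). ∎

### B5. Proof of Theorem 4

Let $\bar\omega=\sum_\tau\omega_\tau=(1+mq)\mathcal W_T(\mathcal P,\hat{\mathcal P})$. Let $\Sigma$ be the expected sum of $s$ over all batches, and let $b_T=c-\sum_\tau y_\tau$.

**The total smoothing cost.** Subtract (3) from (4), sum over the at most $T$ batches, and take expectations. The booked rewards cancel. What remains on the left telescopes to the expected increase of $V-J$, which is at most $\Gamma$ by (2). Since $\eta\lambda/2-1\ge\eta\lambda/4$,
$$\tfrac{\eta\lambda}4\Sigma\le\Gamma+\tfrac{\eta\lambda}2+8m\lambda\bar\omega+2m\sqrt T.$$
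Therefore
$$\Sigma=O\big(\Gamma/\lambda+\bar\omega+\sqrt T\big).\tag{12}$$

**From booked reward to collected reward.** Let $f_\tau$ and $g_\tau$ be the reward and consumption of the proposal $\chi(\theta_\tau)$. The function $r$ is jointly concave in $(x,y)$, so $f_\tau-q\|(g_\tau-y_\tau)^+\|_1\ge r_\tau$.

We bound the blocking loss as in JLZ. If the proposal in period $\tau$ is blocked, then some resource $i$ has $g_{i\tau}>0$ and $\sum_{\sigma\le\tau}g_{i\sigma}>c_i$. The lost reward is at most $qg_{i\tau}$. The total loss is thus at most $q\|(\sum_\tau g_\tau-c)^+\|_1+mq$.

It follows that the collected reward is at least
$$\sum_\tau r_\tau-q\|(-b_T)^+\|_1-mq\ \ge\ \sum_\tau r_\tau+V_T(b_T)-\tfrac{mq^2}2\sqrt T-mq .$$
The last inequality evaluates $\Phi_T(\cdot;b_T)$ at the price with $p_i=q$ where $b_{T,i}<0$, and $p_i=0$ elsewhere.

**The regret.** By weak duality and Lemma 2, the expected hindsight optimum is at most
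$$\min_{p\in D}\Big\{c^\top p+\sum_\tau H_\tau(p)\Big\}\le V_0(c)+\bar\omega.$$
Summing (3) over the batches and using (12), we obtain
$$\mathrm{Reg}(\pi,\mathcal P)\le\Sigma+(5m\lambda+1)\bar\omega+O(\sqrt T)=O\big(\sqrt T+\Gamma/\lambda+\lambda\bar\omega\big).$$

For part (a), $\Gamma=12m(m+1)qK$.

For part (b), $\Gamma=O(U\log(2+K/U))$ and $\bar\omega\le U$. There are at most $\lceil T/K\rceil$ full batches. Each cut batch has $s=U/\lambda_0$, so the expected number of cut batches is at most $\lambda_0\Sigma/U$. Now apply (12). ∎

### B6. Proof of Corollary 1

The lower bounds in (i) and (ii) are Theorems 1 and 2.

For (i), apply Theorem 4(a) with $\lambda=\lambda_0\max\{1,\sqrt{K/\max\{W,1\}}\}$.

For (ii), apply Theorem 4(b) with $K=\lceil2T/B\rceil$ and $U=C'\max\{W,\sqrt T/\log T\}$, where $C'=C'(m,q)$ is sufficiently large. The expected number of batches is at most $B/2+O(\log T)$, which is at most $B$ when $C$ is large enough. If $U=C'W$, the regret is $O(\sqrt T+W\log(2+T/(BW)))$. Otherwise it is $O(\sqrt T)$.

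For (iii), apply Theorem 4(a) with $K=\lceil T/B\rceil$ and scale $\lambda_0\lambda$. ∎
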